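\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\begin{document}
\begin{frontmatter}
\title{When do compositional datasets with structural zeros admit a common principal subspace?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Groups of compositions with different structural zeros are compared through their principal subspaces, in the expectation that groups drawn from one population will share a subspace. Logratio principal component analysis (PCA) does not meet this expectation, and we determine when any method can. A reduction to $K$ dimensions is called coherent if, whenever the groups come from one population, the subspaces that it assigns to them separately are projections of a single subspace. For patterns whose nonempty intersections have at least $K+2$ parts we prove an exact dichotomy. If the patterns form a $\gamma$-acyclic hypergraph, the optimal worst-case ratio between the residual variance of a deterministic coherent reduction and that of PCA is $\min(h,K+1)$, where $h$ is the length of the longest chain of intersections. Otherwise no coherent reduction, even a randomized one, achieves a finite ratio. Three groups can be enough for this to happen.

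In the acyclic case we give an explicit algorithm and a chi-squared test for any number of groups. When coherence is required for all subcompositions, we show that on every proper subcomposition only one reduction leaves $K$-dimensional populations unchanged: the span of $K$ independent Gaussian draws. Its exact worst-case ratio to $k$-dimensional PCA is $(K-1)/(K-k-1)$ for $K\ge k+2$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper concerns dimension reduction for compositional data in which some parts are structurally absent from some observations. The standard tool for positive compositions is PCA of the logratios (Aitchison, 1983). With structural zeros, the data are split into groups with the same set of nonzero parts, and each group is analysed on its own support.

Such groups may still come from one population. A usual way to express this is to regard each observation as a subcomposition of a latent positive composition (Aitchison and Kay, 2003; Bear and Billheimer, 2016; Alzeley and Tsagris, 2026). One would then like to represent all the groups in a single low-dimensional space. With this aim, Porro, Rapallo and Sommariva (2025) adapted the common subspace test of Schott (1988) to two groups with different zeros. They left open the comparison of more than two groups and the determination of the shared subspace.

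A more basic question comes first. If the groups do come from one population, must their principal subspaces be compatible? For PCA the answer is no: two such groups can have orthogonal first components on the parts that they share (Section \ref{sec:ex}). Rejecting a common subspace may therefore reveal nothing but the difference between the supports. We ask whether some other notion of principal subspace avoids this defect while explaining a comparable amount of variance.

The property at stake is subcompositional coherence, a founding principle of the field (Aitchison, 1986). Its status has been debated (Scealy and Welsh, 2014), and departures from it have been measured empirically (Greenacre, 2011). Firth and Sammut (2023) compare it with independence of irrelevant alternatives, and Allard and Marchant (2018) prove a result in the spirit of Arrow (1950) for compositional means. Methods that align overlapping blocks of data (Bishop and Yu, 2014; Zheng, De and Kunisky, 2026) start from a low-rank signal, which makes the blocks compatible by assumption. We know of no earlier result on whether a coherent principal subspace exists for general populations.

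Our main contribution, Theorem \ref{thm:main}, answers this question exactly. The answer depends only on the zero patterns, through the $\gamma$-acyclicity that Fagin (1983) introduced for databases. This is more restrictive than the acyclicity under which consistent marginal distributions can be joined (Vorob'ev, 1962). Theorem \ref{thm:test} gives the resulting test for several groups. Theorems \ref{thm:gauss} and \ref{thm:lower} treat coherence for all subcompositions, where randomization turns out to be necessary.

Some ingredients are borrowed. Our algorithm is a hierarchical PCA (see, e.g., Iwen and Ong, 2016) with the shrinkage step of Frequent Directions (Liberty, 2013; Ghashami et al., 2016). The matching lower bound resembles the adversary used for paging (Sleator and Tarjan, 1985). The upper bound for the Gaussian rule is due to Halko, Martinsson and Tropp (2011), and the constant in Theorem \ref{thm:lower}(a) also occurs in column subset selection (Guruswami and Sinop, 2012). Our uniqueness result is an analogue of the random dictatorship theorem of Gibbard (1977).

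Section \ref{sec:back} fixes the setting and Section \ref{sec:main} states the results. Sections \ref{sec:ex} and \ref{sec:real} give examples, and Section \ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

\section{Principal component analysis of subcompositions}\label{sec:back}

\subsection{Aitchison geometry}

For a set of parts $A\subseteq\{1,\dots,D\}$ let
\[
H_A=\Big\{v\in\R^D:\ v_j=0\text{ for }j\notin A,\ \sum_j v_j=0\Big\}
\]
be the space of logcontrasts on $A$, and let $P_A$ be the orthogonal projection onto it. We write $H$ and $P$ when $A$ contains all the parts. If $B\subseteq A$ then $H_B\subseteq H_A$, and disjoint sets give orthogonal spaces.

If a composition has centered logratio (clr) vector $z\in H$, its subcomposition on $A$ has clr vector $P_Az$. A population with clr covariance $\Omega$ thus induces the covariance $\Omega_A=P_A\Omega P_A$ on $A$. Unless otherwise stated, $\Omega$ is positive definite on $H$.

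\subsection{Residual variance}

The variance left unexplained by a subspace $U\subseteq H_A$, with orthogonal projection $\Pi_U$, is
\[
\ell(U,\Omega_A)=\tr\big[(P_A-\Pi_U)\Omega_A\big].
\]
Its minimum over subspaces of dimension at most $k$ is attained by PCA and equals $\ell_k(\Omega_A)=\sum_{i>k}\lambda_i(\Omega_A)$, with eigenvalues in decreasing order.

\subsection{Coherence in the presence of structural zeros}

A \emph{pattern} is the set of nonzero parts of a group. Let $\cA=\{A_1,\dots,A_G\}$ be the family of patterns.

\begin{definition}
A \emph{rule} of dimension $K$ assigns to each $A\in\cA$ a subspace $U_A\subseteq H_A$ of dimension at most $K$, as a function of $\Omega_A$. A \emph{randomized rule} assigns a probability law to $U_A$, again as a function of $\Omega_A$.

The rule is \emph{coherent} if for every $\Omega$ there is a subspace $U\subseteq H$ of dimension at most $K$ with $P_AU=U_A$ for all $A\in\cA$. For a randomized rule, $U$ may be random and each equality is required in law.
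\end{definition}

\begin{definition}
A rule has \emph{ratio} $R$ against $k$ components if $\E\,\ell(U_A,\Omega_A)\le R\,\ell_k(\Omega_A)$ for all $A\in\cA$ and all $\Omega$. The \emph{price of coherence} $\rho_K(\cA)$ is the infimum of the ratios against $K$ components of deterministic coherent rules of dimension $K$.
\end{definition}

A rule may depend on the family $\cA$. No continuity, invariance or computability is assumed. Letting it depend on the whole distribution of the subcomposition would not affect our lower bounds, since they can be applied to centered logistic normal populations.

\begin{remark}
The null hypothesis of Porro et al.\ (2025) equates two principal subspaces after padding their coordinates with zeros. It holds exactly when the two subspaces coincide and lie in $H_{A_1\cap A_2}$. Being projections of one subspace is a weaker requirement, which allows the unshared parts to contribute. Our impossibility results therefore also apply to their notion of sharing.
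\end{remark}

\section{Existence of a coherent principal subspace}\label{sec:main}

Let $\cB$ be the collection of nonempty intersections of one or more patterns. Let $h$ be the largest number of sets in a strictly increasing chain in $\cB$.

\begin{definition}[Fagin, 1983]\label{def:acyc}
Let $E,F\in\cA$ with $E\cap F\ne\emptyset$. A \emph{bypass} is a sequence of parts $a_1,\dots,a_m$ outside $E\cap F$ such that $a_1\in E$, $a_m\in F$, and any two consecutive parts belong to a common pattern. The family $\cA$ is \emph{$\gamma$-acyclic} if no such pair has a bypass.
\end{definition}

\begin{theorem}\label{thm:main}
Let $K\ge1$, and suppose that every member of $\cB$ has at least $K+2$ parts.
\begin{itemize}
\item[(a)] If $\cA$ is $\gamma$-acyclic, then $\rho_K(\cA)=\min(h,K+1)$.
\item[(b)] Otherwise $\rho_K(\cA)=\infty$. Moreover, no coherent randomized rule of dimension $K$ has a finite ratio against $K$ components.
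\end{itemize}
\end{theorem}

In particular, the price for two distinct overlapping patterns is exactly $2$.

\begin{remark}\label{rem:core}
Suppose that some part belongs to all the patterns, and let $\Gamma(a)$ be the set of patterns containing the part $a$. Then $\cA$ is $\gamma$-acyclic if and only if any two sets $\Gamma(a),\Gamma(b)$ are nested or disjoint.

Indeed, if they are neither, then $a,b$ is a bypass for any $E\in\Gamma(a)\setminus\Gamma(b)$ and $F\in\Gamma(b)\setminus\Gamma(a)$. Conversely, along a bypass consecutive sets $\Gamma(a_i)$ intersect. If all these sets were nested or disjoint, one would contain the others, and its part would lie in $E\cap F$.
\end{remark}

Algorithm \ref{alg} attains the bound in (a), up to an error that vanishes with the tolerance $\varepsilon>0$. The \emph{children} of $B\in\cB$ are the maximal members of $\cB$ strictly contained in $B$. They are pairwise disjoint by Lemma \ref{lem:acyc}. The plain version gives the ratio $h$ and the shrunk version gives the ratio $K+1$. All choices at step $B$ are made as fixed functions of $\Omega_B$.

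\begin{algorithm}[ht]
\caption{Coherent PCA for a $\gamma$-acyclic family}\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE $\cA$; a pattern $A$ and its covariance $\Omega_A$; $K$; $\varepsilon$
\FOR{$B\in\cB$ with $B\subseteq A$, in order of increasing size}
\STATE Set $\widetilde Q_B=P_B-\sum_{C}(P_C-Q_C)$, summing over the children $C$ of $B$. Let $W_B$ be its range.
\STATE Compute the eigenvalues $\mu_1\ge\mu_2\ge\dots$ and orthonormal eigenvectors $v_1,v_2,\dots$ of $\widetilde Q_B^{1/2}\Omega_B\widetilde Q_B^{1/2}$.
\STATE Set $s=0$ (plain version) or $s=\mu_{K+1}$ (shrunk version), and
$T_B=\widetilde Q_B^{1/2}\big(\sqrt{1-s/\mu_1}\,v_1,\dots,\sqrt{1-s/\mu_K}\,v_K\big)$.
\STATE If $T_B$ or some $P_CT_B$ has rank below $K$, perturb $T_B$ so that they all have rank $K$. Keep its columns in $W_B$ and $\|T_B\|\le1$, and change $\Omega_B^{1/2}T_BT_B'\Omega_B^{1/2}$ by at most $\varepsilon\ell_K(\Omega_B)$ in trace norm.
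\STATE Set $Q_B=T_BT_B'$ and $U_B=\operatorname{range}(T_B)$.
\ENDFOR
\ENSURE $U_A$
\end{algorithmic}
\end{algorithm}

\subsection{A test for any number of groups}

Let $\cA$ be as in Theorem \ref{thm:main}(a), and suppose that its patterns are connected through overlaps. By Lemma \ref{lem:acyc} they can be ordered so that, for each $g\ge2$, the set $B_g=A_g\cap(A_1\cup\dots\cup A_{g-1})$ is nonempty and contained in one earlier pattern $A_{g^*}$.

Now allow each group its own covariance $\Omega^{(g)}$. Call it \emph{regular} if the plain algorithm finds $\mu_K>\mu_{K+1}$ at every step and never needs line 5. Let $U_B^{(g)}$ be the subspaces that it produces. We test
\[
H_0:\quad U^{(g)}_{A_g}=P_{A_g}U\ \text{ for all $g$ and some $K$-dimensional } U\subseteq H.
\]
This hypothesis holds whenever the groups come from one population.

Run the algorithm on the sample covariances. Let $\widehat\Pi_g$ and $\widehat\Pi_g^*$ be the projections onto the estimates of $U^{(g)}_{B_g}$ and $U^{(g^*)}_{B_g}$. Let the columns of $\widehat V_g$ and $\widehat N_g$ be orthonormal bases of the ranges of $\widehat\Pi_g$ and $P_{B_g}-\widehat\Pi^*_g$. Stack the entries of the matrices $\widehat N_g'(\widehat\Pi_g-\widehat\Pi^*_g)\widehat V_g$ into a vector $d$, of length
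\[
\nu=K\sum_{g=2}^G\big(|B_g|-1-K\big).
\]
Let $\widehat\Gamma/n$ be the delta-method estimate of the covariance of $d$, based on sample fourth moments, with $\widehat N_g$ and $\widehat V_g$ held fixed. Define $T_n=n\,d'\widehat\Gamma^{-1}d$, with $T_n=\infty$ if $\widehat\Gamma$ is singular.

\begin{theorem}\label{thm:test}
Suppose that the groups are independent random samples whose sizes $n_g$ satisfy $n_g/n\to\pi_g>0$. Suppose that the clr vector of group $g$ has a density on $H_{A_g}$, finite fourth moments and a regular covariance. Then $T_n$ converges in law to $\chi^2_\nu$ under $H_0$, and tends to infinity in probability otherwise.
\end{theorem}

For two groups, $H_0$ says that the subcomposition on the shared parts has the same principal subspace in both.

\subsection{Coherence for all subcompositions}

We now let $\cA$ consist of all sets of at least two parts, which is coherence in its classical sense. The \emph{Gaussian rule} takes $U_A$ to be the span of $K$ independent draws from $\mathcal N(0,\Omega_A)$. It is coherent, since one can draw from $\mathcal N(0,\Omega)$ and project.

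Consider rules defined also for singular covariances. Call such a rule \emph{faithful} if $U_A$ is almost surely the range of $\Omega_A$ whenever $\Omega_A$ has rank $K$. The Gaussian rule is faithful.

\begin{theorem}\label{thm:gauss}
\begin{itemize}
\item[(a)] Every coherent and faithful randomized rule has the law of the Gaussian rule on each proper subset $A$ of the parts with $|A|>K$ and $\Omega_A$ nonsingular. In particular, no deterministic rule is coherent and faithful if $D\ge K+3$.
\item[(b)] The smallest ratio of the Gaussian rule against $k$ components that is valid for all $D$ equals $(K-1)/(K-k-1)$ if $K\ge k+2$. It is infinite if $K\in\{k,k+1\}$.
\end{itemize}
\end{theorem}

Among faithful rules, two extra dimensions are thus necessary and sufficient for a finite ratio. The next result needs no faithfulness, and it applies even to a subspace chosen with knowledge of the whole population.

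\begin{theorem}\label{thm:lower}
Let $1\le k\le K$.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ there are $D$ and $\Omega$ such that every random subspace $U$ of dimension at most $K$ satisfies, for some $A$,
\[
\E\,\ell(P_AU,\Omega_A)>\Big(\frac{K+1}{K-k+1}-\varepsilon\Big)\ell_k(\Omega_A).
\]
\item[(b)] There is $c_K>0$ such that, for all large $D$, some $\Omega$ has the following property. Every subspace $U$ of dimension at most $K$ satisfies $\ell(P_AU,\Omega_A)>c_KD^{2/K}\ell_1(\Omega_A)$ for some set $A$ of at most $2K+2$ parts.
\end{itemize}
\end{theorem}

By (a), no coherent rule of dimension $K$ has a better worst case than the Gaussian rule of dimension $K+2$. By (b), no fixed number of extra dimensions can replace randomization.

\section{Worked examples}\label{sec:ex}

\emph{Two groups.} Let $K=1$, $A_1=\{1,2,3\}$ and $A_2=\{1,2,3,4\}$. Let $g_1,g_2$ be orthonormal logcontrasts on $A_1$, uncorrelated and with variances $1+\delta$ and $1$, where $0<\delta<1$. Let $p$ be the unit logcontrast that opposes part 4 to the others, and let its value equal that of $g_2$. A small independent noise can be added to make $\Omega$ nonsingular.

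The first principal direction is $g_1$ on $A_1$ and $(g_2+p)/\sqrt2$ on $A_2$. The projection of the latter on the shared parts is orthogonal to $g_1$, although there is only one population. Any coherent rule that selects $g_1$ on $A_1$ must leave $g_2$ unexplained on $A_2$. The plain algorithm selects $g_1$ on both, with residual variance $2$ on $A_2$ against $1+\delta$ for PCA.

\emph{Three groups.} Let $C$ be a set of at least $K+2$ parts and let $a,b\notin C$. The patterns $C\cup\{a\}$ and $C\cup\{b\}$ have price $2$. Adding the pattern $C\cup\{a,b\}$ creates the bypass $a,b$, and the price becomes infinite. A group without zeros can therefore destroy the existence of a coherent principal subspace.

\section{Real-data example}\label{sec:real}

Theorem \ref{thm:main} can be applied before looking at any abundance. Porro et al.\ (2025, Table 4) list the phyla present at four body sites of the Human Microbiome Project: right antecubital fossa (14 phyla), anterior nares (10), stool (9) and saliva (12). Seven phyla occur at all four sites, so the theorem applies for $K\le5$.

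Spirochaetes occurs at the fossa, at the nares and in saliva. Verrucomicrobia occurs at the fossa and in stool. Thermi and Acidobacteria occur at the fossa and the nares, and each remaining phylum occurs at a single site. Remark \ref{rem:core} then gives Table \ref{tab}. All pairwise comparisons can be made coherently, but the four sites cannot be treated together with a finite ratio.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Sites & $\rho_K$ & $\nu$ for $K=2$\\
\hline
Fossa, nares & $2$ & 14\\
Stool, saliva & $2$ & 8\\
Fossa, nares, saliva & $\min(3,K+1)$ & 24\\
Nares, stool, saliva & $\min(3,K+1)$ & 18\\
Fossa, stool and at least one other site & $\infty$ & --\\
\hline
\end{tabular}
\caption{Price of coherence and degrees of freedom of the test.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

Whether groups from one population can be given a common principal subspace is decided by their zero patterns. For $\gamma$-acyclic patterns this can be done at a known cost, and the resulting hypothesis can be tested. For other patterns one must give up coherence, a bounded loss of variance, or the original dimension.

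The Gaussian rule gives a way forward in the last case. By averaging, for any weights on the patterns there is a single subspace of dimension $k+2$ whose weighted residual variance is at most $k+1$ times that of separate $k$-dimensional analyses.

Two questions remain open. Theorem \ref{thm:main} does not cover small overlaps, which behave differently: two patterns sharing at most $K+1$ parts impose no constraint on generic subspaces. Also, without faithfulness and for $K\ge k+2$, we have only located the optimal randomized ratio between $(K+1)/(K-k+1)$ and $(K-1)/(K-k-1)$, and for $K=k+1$ we do not know whether it is finite. We have not studied the finite-sample behaviour of the test.

\appendix
\section{Proofs}

\subsection{Auxiliary results}

We specify populations by \emph{columns} $x_1,\dots,x_D\in\R^q$. With $X=(x_1,\dots,x_D)$ we take $\Omega=PX'XP+\eta P$, where $\eta\ge0$. Then $\Omega_A$ depends only on $\eta$ and the columns in $A$. Passing from $\eta=0$ to $\eta>0$ makes $\Omega$ nonsingular, does not decrease any $\ell(U,\Omega_A)$, and increases $\ell_k(\Omega_A)$ by at most $D\eta$.

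We often use the following fact: if $v\in H_A$, then $v\perp U$ if and only if $v\perp P_AU$.

\begin{lemma}\label{lem:res}
\begin{itemize}
\item[(i)] If $\Omega_A=S_1+S_2$ with $S_1,S_2\succeq0$ and $\operatorname{rank}S_1\le k$, then $\ell_k(\Omega_A)\le\tr S_2$.
\item[(ii)] If $B_1,\dots,B_r\subseteq A$ are disjoint, then $\sum_i\ell_k(\Omega_{B_i})\le\ell_k(\Omega_A)$.
\item[(iii)] If $\eta=0$ and $V=U\oplus\R\mathbf 1$, then
$\ell(P_AU,\Omega_A)=\sum_{l=1}^q\min_{v\in V}\sum_{j\in A}(X_{lj}-v_j)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), use the range of $S_1$ as a candidate subspace. For (ii), let $S_1$ collect the $k$ leading terms of the spectral decomposition of $\Omega_A$, and put $S_2=\Omega_A-S_1$. By (i), $\ell_k(\Omega_{B_i})\le\tr(P_{B_i}S_2)$, and $\sum_iP_{B_i}\preceq P_A$. For (iii), note that the restrictions of $V$ to $A$ are the elements of $P_AU$ plus constants.
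\end{proof}

\begin{lemma}\label{lem:acyc}
Let $\cA$ be $\gamma$-acyclic.
\begin{itemize}
\item[(i)] For each pattern $A$, the sets $A\cap E$, $E\in\cA$, are nested or disjoint. Every member of $\cB$ contained in $A$ is of this form.
\item[(ii)] If $\mathcal F\subseteq\cA$ is connected through overlaps and $A\in\cA$ meets $\bigcup\mathcal F$, then $A\cap\bigcup\mathcal F=A\cap E$ for some $E\in\mathcal F$.
\item[(iii)] Order each connected component of $\cA$ so that every pattern $A_g$ after the first meets the earlier ones. By (ii), it meets their union in $B_g=A_g\cap A_{g^*}$ for some earlier $A_{g^*}$. Suppose that $U_{A_g}\subseteq H_{A_g}$ have dimension $K$, and that $P_{B_g}U_{A_g}=P_{B_g}U_{A_{g^*}}$ has dimension $K$ for each such $g$. Then $U_{A_g}=P_{A_g}U$ for all $g$ and some $K$-dimensional $U$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $A\cap E$ and $A\cap F$ are neither nested nor disjoint, choose $a\in(A\cap E)\setminus F$ and $b\in(A\cap F)\setminus E$. Then $a,b$ is a bypass. A nonempty intersection of sets $A\cap E$ therefore equals the smallest of them.

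(ii) Choose $E\in\mathcal F$ with $A\cap E$ nonempty and maximal. By (i), for each $E'\in\mathcal F$ the set $A\cap E'$ is contained in $A\cap E$ or disjoint from it. Suppose that some $a\in A\cap\bigcup\mathcal F$ is not in $E$. Take $E=E_0,\dots,E_r\ni a$ in $\mathcal F$ with consecutive members overlapping.

Let $s$ be the last index for which $E_s$ meets $A\cap E$. Then $s<r$, and $E_{s+1},\dots,E_r$ avoid $A\cap E_s\subseteq A\cap E$. Choose $b_i\in E_i\cap E_{i+1}$ for $s\le i<r$. The sequence $b_s,\dots,b_{r-1},a$ is a bypass for $(E_s,A)$, a contradiction.

(iii) Represent $U_{A_g}$ by a map $y^g:A_g\to\R^K$ whose centered coordinates form a basis of it. Suppose that the earlier maps have been joined into one map $y$. On $B_g$, the centered coordinates of $y$ and of $y^g$ are bases of the same space. Hence $y=My^g+b$ on $B_g$ with $M$ invertible, and this formula extends $y$ to $A_g$. Different components have disjoint supports. Extend $y$ by zero to the remaining parts, and let $U$ be spanned by its centered coordinates.
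\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

\emph{The algorithm is coherent.} By induction, $0\preceq Q_C\preceq P_C$ and $Q_C$ has the $K$-dimensional range $U_C$. Since the children are disjoint, $0\preceq\widetilde Q_B\preceq P_B$. Moreover, $W_B$ is the orthogonal sum of the spaces $U_C$ and of the complement of $\bigoplus_CH_C$ in $H_B$. It has dimension at least $K+1$, so $\mu_{K+1}>0$.

The rank conditions in line 5 hold on a dense set of matrices with columns in $W_B$ and norm at most one. Since $\ell_K(\Omega_B)>0$, that line can be executed. It follows that $P_CU_B=U_C$ for the children, and hence for all members $C\subseteq B$ of $\cB$. Each $U_B$ depends only on $\Omega_B$, so Lemma \ref{lem:acyc}(iii) gives coherence.

\emph{Upper bound.} Put
\[
R_B=\Omega^{1/2}(P_B-Q_B)\Omega^{1/2},\qquad Z_B=\Omega^{1/2}(\widetilde Q_B-Q_B)\Omega^{1/2}.
\]
As $Q_A\preceq\Pi_{U_A}$, we have $\ell(U_A,\Omega_A)\le\tr R_A$. Line 2 gives $R_B=Z_B+\sum_CR_C$. The members of $\cB$ inside $A$ form a tree, so $R_A=\sum_{B\subseteq A}Z_B$. This tree has at most $h$ levels, each made of disjoint sets. By Lemma \ref{lem:res}(ii),
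\begin{equation}\label{eq:levels}
\sum_{B\subseteq A}\ell_K(\Omega_B)\le h\,\ell_K(\Omega_A).
\end{equation}

Let $Z_B^0$ be the value of $Z_B$ before the perturbation in line 5. It is positive semidefinite. Up to zeros, its eigenvalues are $s$, repeated $K$ times, and $\mu_{K+1},\mu_{K+2},\dots$. By \eqref{eq:levels}, $R_A$ differs from $\sum_BZ_B^0$ by at most $\varepsilon h\ell_K(\Omega_A)$ in trace norm.

In the plain version, $\tr Z_B^0=\sum_{l>K}\mu_l\le\ell_K(\Omega_B)$, because $\widetilde Q_B\preceq P_B$. Therefore $\tr R_A\le(1+\varepsilon)h\,\ell_K(\Omega_A)$.

In the shrunk version, the $K+1$ largest eigenvalues of $Z_B^0$ coincide, so $\|Z_B^0\|\le\tr Z_B^0/(K+1)$. Summing over $B$,
\[
\|R_A\|\le\frac{\tr R_A}{K+1}+2\varepsilon h\,\ell_K(\Omega_A).
\]
Also $0\preceq R_A\preceq\Omega^{1/2}P_A\Omega^{1/2}$, which gives $\tr R_A\le K\|R_A\|+\ell_K(\Omega_A)$. The two inequalities yield $\tr R_A\le(K+1)(1+2\varepsilon hK)\,\ell_K(\Omega_A)$. Letting $\varepsilon\to0$ proves $\rho_K(\cA)\le\min(h,K+1)$.

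\emph{Lower bound.} Fix a deterministic coherent rule and $\eta>0$, and put $r=\min(h,K+1)$. Take a chain $B_1\subsetneq\dots\subsetneq B_r=A$ in $\cB$ that ends with a pattern. By Lemma \ref{lem:acyc}(i), $B_i=A\cap E_i$ for some pattern $E_i$.

We construct columns in $\R^{K+1}$, equal to zero outside $A$. Choose the columns in $B_1$ so that $X$ is an isometry on a $(K+1)$-dimensional space $G_1\subseteq H_{B_1}$ and vanishes on its complement in $H_{B_1}$.

Suppose that the columns in $B_i$ have been chosen, and that $X$ is an isometry on a $(K+1)$-dimensional space $G_i\subseteq H_{B_i}$. Then $\Omega_{E_i}$ is determined, and so is $U_{E_i}$. Choose a unit vector $n_i\in G_i$ orthogonal to $U_{E_i}$.

If $i<r$, let $p_i\in H_{B_{i+1}}$ be a unit vector that is constant on $B_i$ and on $B_{i+1}\setminus B_i$. Give all the parts of $B_{i+1}\setminus B_i$ the same column, chosen so that $Xp_i=Xn_i$. As $p_i\perp H_{B_i}$, the map $X$ is an isometry on
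\[
G_{i+1}=(G_i\cap n_i^\perp)\oplus\R p_i .
\]

By induction $G_{i+1}$ is orthogonal to $n_1,\dots,n_i$, so the $n_i$ are orthonormal. By coherence they are all orthogonal to $U$, and hence to $U_A$. Thus $\ell(U_A,\Omega_A)\ge\sum_i|Xn_i|^2=r$.

Since $r-1\le K$, there is a unit vector $w\in\R^{K+1}$ orthogonal to $Xn_1,\dots,Xn_{r-1}$. Within $H_A$, the map $X$ vanishes on the orthogonal complement of $G_1$ and the $p_i$. Hence
\[
|P_AX'w|^2=1+\sum_{i<r}(w'Xp_i)^2=1 .
\]
Lemma \ref{lem:res}(i) gives $\ell_K(\Omega_A)\le1+D\eta$. Letting $\eta\to0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

Suppose that a coherent randomized rule has a finite ratio $R$. Let $a_1,\dots,a_m$ be a bypass for $(E,F)$. The idea is to transport an orientation along the bypass while the population slowly turns by half a revolution.

\emph{Orientations.} The minimal members of $\cB$ are disjoint, and each pattern contains or avoids each of them. In each minimal member $M$ fix $K$ \emph{base parts} $c_0^M,\dots,c_{K-1}^M$. If some $a_i$ is a base part, replace it with another part of the same $M$ that is not one; the sequence remains a bypass. Let $a_0$ be a part of $E\cap F$ that is not a base part.

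For $0\le i\le m$, choose a minimal member $M_i$ contained in every pattern that contains $a_i$. With $c_l=c_l^{M_i}$, define
\[
\phi_i(u)=(u_{c_1}-u_{c_0},\dots,u_{c_{K-1}}-u_{c_0},\,u_{a_i}-u_{c_0})\in\R^K .
\]
This linear map has squared operator norm $K+1$.

Let $p_i$ be the determinant of $\phi_i$ applied to a basis of $U$, with $p_i=0$ if $\dim U<K$. The sign of $p_ip_j$ does not depend on the basis. If a pattern $A$ contains $a_i$ and $a_j$, this sign is determined by $P_AU$.

\emph{Populations.} Let $\theta=\pi/N$ with $N\ge4$, let $\eta=\theta^4$, and put $w(t)=\cos t\;e_K+\sin t\;e_{K+1}\in\R^{K+1}$. For angles $t,t'$ define the columns as follows:
\begin{itemize}
\item each base part $c_l^M$ with $l\ge1$ has column $e_l$;
\item $a_0$ has column $\theta w(0)$;
\item for $i\ge1$, $a_i$ has column $w(t')$ if $a_i\in F$, and $w(t)$ otherwise;
\item all other columns are zero.
\end{itemize}
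Since the bypass avoids $E\cap F$, the covariance $\Omega_E$ depends only on $t$ and $\Omega_F$ only on $t'$. We may therefore write
\[
q_E(t)=\Pr(p_0p_1>0),\qquad q_F(t')=\Pr(p_0p_m>0).
\]

\emph{A small residual fixes the sign.} Let $Y$ be the $K\times D$ matrix of coordinates of the columns along $e_1,\dots,e_{K-1},w(t)$. Let $\Phi_i$ be the matrix obtained by applying $\phi_i$ to the rows of $Y$. Suppose that a pattern $A$ contains $a_i$ and $a_j$, and that all singular values of $\Phi_i$ and $\Phi_j$ are at least $\sigma$. We claim that
\begin{equation}\label{eq:sign}
\Pr\big(\operatorname{sign}(p_ip_j)\ne\operatorname{sign}(\det\Phi_i\det\Phi_j)\big)\le(K+1)R\,\ell_K(\Omega_A)/\sigma^2 .
\end{equation}

Projecting the rows of $Y$ onto $H_A$ does not change $\Phi_i$ or $\Phi_j$. Projecting them further onto $U_A$ moves them by a total squared distance of at most $\ell(U_A,\Omega_A)$, because $P_AY'YP_A\preceq\Omega_A$. If $(K+1)\ell(U_A,\Omega_A)<\sigma^2$, each of the two matrices changes by less than its least singular value. Both determinants then keep their signs, and the projected rows are a basis of $U_A$. Markov's inequality proves \eqref{eq:sign}.

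\emph{Transport.} Let $|t-t'|\le\theta$. Every column is within $\theta$ of the span of $e_1,\dots,e_{K-1},w(t)$. By Lemma \ref{lem:res}(i), $\ell_K(\Omega_A)\le2D\theta^2$ for every pattern $A$. For $i\ge1$, the matrix $\Phi_i$ is diagonal with entries in $[1/2,1]$. Thus \eqref{eq:sign} gives
\[
\Pr(p_ip_{i+1}\le0)\le8(K+1)RD\theta^2,\qquad 1\le i<m .
\]
When all these products are positive, $p_0p_1$ and $p_0p_m$ have the same sign. Hence $|q_E(t)-q_F(t')|\le8m(K+1)RD\theta^2$. Apply this to $(t,t')=(j\theta,j\theta)$ and $((j+1)\theta,j\theta)$ for $0\le j<N$, and sum:
\begin{equation}\label{eq:transport}
|q_E(0)-q_E(\pi)|\le16\pi m(K+1)RD\,\theta .
\end{equation}

\emph{Endpoints.} For $t\in\{0,\pi\}$, all the columns in $E$ lie in the span of $e_1,\dots,e_K$, so $\ell_K(\Omega_E)\le D\theta^4$. Here $\Phi_1=I$ and $\Phi_0=\operatorname{diag}(1,\dots,1,\theta\cos t)$. By \eqref{eq:sign} with $\sigma=\theta$, both $1-q_E(0)$ and $q_E(\pi)$ are at most $(K+1)RD\theta^2$. For large $N$ this contradicts \eqref{eq:transport}. \qed

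\subsection{Proof of Theorem \ref{thm:test}}

Near a regular covariance, the plain algorithm takes $U_B$ to be the leading eigenspace of the compression of $\Omega_B$ to $W_B$. So $\Omega_B\mapsto U_B$ is smooth. We show by induction that its derivative is onto the tangent space of the Grassmannian of $H_B$.

The children are disjoint, so by induction block-diagonal perturbations of $\Omega_B$ produce arbitrary simultaneous variations of the $U_C$. It remains to obtain the variations of $U_B$ that fix every $U_C$, namely the variations inside $W_B$.

Take a small symmetric perturbation with range in $W_B$. For each member $C\subsetneq B$ of $\cB$, its compression to $H_C$ has range in $P_CW_B=U_C$. Working upwards from the minimal members, $W_C$ is unchanged and $U_C$ remains invariant. The eigenvalue gap then shows that $U_C$ is unchanged. Such perturbations vary the compression of $\Omega_B$ to $W_B$ freely, and hence move $U_B$ in every direction inside $W_B$. This completes the induction.

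By Lemma \ref{lem:acyc}(iii), $H_0$ is equivalent to $U^{(g)}_{B_g}=U^{(g^*)}_{B_g}$ for all $g\ge2$. The statistic does not depend on the choice of orthonormal bases, so we may take them to converge. Under $H_0$, the $g$th block of $d$ depends only on groups $g$ and $g^*<g$, and its derivative with respect to $\Omega^{(g)}$ is onto. The derivative of $d$ therefore has rank $\nu$.

The sample covariances are independent and asymptotically normal. Their limiting covariances are nonsingular, since a nonzero quadratic form in a centered vector with a density is not almost surely constant. The delta method and Slutsky's theorem give the $\chi^2_\nu$ limit. Under the alternative, $|d|$ has a positive limit and $\widehat\Gamma$ is bounded in probability, so $T_n\ge n|d|^2/\|\widehat\Gamma\|\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

(a) Let $q=|A|-1$. Represent $\Omega_A$, with $\eta=0$, by affinely independent columns $x=(x_j)_{j\in A}$ in $\R^q$. There is a unique subspace $W\subseteq\R^q$ with $U_A=P_AX'W$. Denote its law by $\mu(A,x)$. An orthogonal map $O$ does not change $\Omega_A$, so $\mu(A,Ox)$ is the image of $\mu(A,x)$ under $O$.

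Take distinct $a,b\in A$ and a part $c\notin A$. Give $c$ the column $x_c=sx_a+(1-s)x_b$ with $s\ne0$, and give zero columns to any remaining parts. Choose $T\subseteq A$ with $K+1$ elements, including $a$ and $b$. Then $\Omega_{T\cup\{c\}}$ has rank $K$.

By faithfulness and coherence, $U$ is almost surely orthogonal to $e_c-se_a-(1-s)e_b$. This vector spans the kernel of $\Omega_{A\cup\{c\}}$ in $H_{A\cup\{c\}}$. Hence $P_{A\cup\{c\}}U=P_{A\cup\{c\}}X'W$ for a single subspace $W$. Faithfulness also gives $P_TU=H_T$, so $\dim W=K$.

Projecting onto $A$ and onto $(A\setminus\{a\})\cup\{c\}$ shows that these two sets, with their columns, give the same law of $W$. Using this once with $s$ and once with ratio $1$, we find that $\mu(A,x)$ is unchanged when $x_a$ is replaced by $sx_a+(1-s)x_b$.

These moves are homotheties centered at the other vertices of the simplex $x$. Two of them with reciprocal ratios compose to a translation, and we obtain in this way all translations parallel to the face opposite to $x_a$. Thus $x_a$ can be moved to any point outside the affine hull of that face. Moving the vertices one at a time, through a simplex in general position, connects any two simplices.

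So $\mu(A,x)$ does not depend on $x$. It is then invariant under all orthogonal maps, and is the uniform law on $K$-dimensional subspaces. This is the law of the span of $K$ standard Gaussian vectors, which $P_AX'$ maps to the Gaussian rule. For $|A|=K+2$ this law is not a point mass.

(b) Diagonalize $\Omega_A=\Lambda_1\oplus\Lambda_2$, with the $k$ largest eigenvalues in $\Lambda_1$. Then $U_A$ is the column space of $\Omega_A^{1/2}\Xi$, where $\Xi$ is standard Gaussian with $K$ columns and row blocks $\Xi_1,\Xi_2$. The residual $\ell(U_A,\Omega_A)$ is the sum of the squared distances of the columns of $\Omega_A^{1/2}$ from $U_A$. By the inverse Wishart mean, $\kappa=\E\|\Xi_1^+\|_F^2$ equals $k/(K-k-1)$ if $K\ge k+2$, and is infinite otherwise.

Following Halko et al.\ (2011), approximate the first $k$ columns by $\Omega_A^{1/2}\Xi\,\Xi_1^+$ and the others by zero. The expected error is $(1+\kappa)\tr\Lambda_2$, which proves the upper bound.

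Conversely, take $\Lambda_1=LI_k$ and $\Lambda_2=I_N$ with $N>K$. The last $N$ columns contribute at least $N-K$. Column $l\le k$ contributes
\[
\min_z\big(L|e_l-\Xi_1z|^2+|\Xi_2z|^2\big),
\]
which increases to $\min\{|\Xi_2z|^2:\Xi_1z=e_l\}$ as $L\to\infty$. Given $\Xi_1$, this limit is the residual sum of squares of the Gaussian vector $\Xi_2\Xi_1^+e_l$ regressed on $K-k$ independent Gaussian vectors. Its conditional mean is $(N-K+k)|\Xi_1^+e_l|^2$. By monotone convergence, the ratio is at least $[N-K+(N-K+k)\kappa]/N$. Let $N\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

In both parts we take $\eta=0$. Adding a sufficiently small $\eta$ at the end makes $\Omega$ nonsingular.

(a) Let $N>K$. Take blocks $0,1,\dots,N$ of $L$ parts each, with column $0$ in block $0$ and column $e_i\in\R^N$ in block $i\ge1$. Choose uniformly and independently a $k$-subset $I$ of $\{1,\dots,N\}$ and one representative of each block. Let $A$ consist of the whole blocks in $I\cup\{0\}$ and the representatives of the others. By Lemma \ref{lem:res}(i), $\ell_k(\Omega_A)\le N-k$.

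Fix $U$ and use Lemma \ref{lem:res}(iii). The optimal fits depend only on $A$. Given $A$, the representative of each whole block is uniform in it. So, in expectation, we may replace each whole block with its representative, counted $L$ times. The restriction of $U\oplus\R\mathbf 1$ to the representatives is independent of $I$. Therefore $\E\,\ell(P_AU,\Omega_A)\ge\min_VF_L(V)$, where
\[
F_L(V)=\E_I\sum_{l=1}^N\min_{v\in V}\sum_{i=0}^Nw_i(\delta_{il}-v_i)^2 .
\]
Here $w_i=L$ on $I\cup\{0\}$ and $w_i=1$ elsewhere, and $V$ ranges over the compact set of $(K+1)$-dimensional subspaces of $\R^{N+1}$ that contain $\mathbf 1$.

The functions $F_L$ are continuous and increase with $L$. By compactness, their minima converge to the infimum of the limit $F_\infty$, in which the fits must be exact on $I\cup\{0\}$.

Suppose that $F_\infty(V)<\infty$. The space $V_0=\{v\in V:v_0=0\}$ has dimension $K$ and restricts onto $\R^I$ for every $I$. Let $\Pi$ be the projection onto $V_0$. An index $l\notin I$ contributes at least $1-\Pi_{ll}$, so these indices contribute at least $N-k-K$ in all.

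An index $l\in I$ contributes $1/\Pi^J_{ll}-1$, where $J=I\setminus\{l\}$ and $\Pi^J$ projects onto $\{v\in V_0:v_J=0\}$. This space has dimension $K-k+1$. Given $J$, the mean of $\Pi^J_{ll}$ over $l\notin J$ is thus $(K-k+1)/(N-k+1)$. Jensen's inequality gives
\[
F_\infty(V)\ge N-2k-K+\frac{k(N-k+1)}{K-k+1}.
\]
Divided by $N-k$, this tends to $(K+1)/(K-k+1)$. Choose $N$, and then $L$, large. Averaging over a random $U$ shows that some $A$ satisfies the required inequality.

(b) Let $0<\theta\le1/2$. Choose a symmetric subset $\mathcal S$ of the unit sphere of $\R^{K+1}$ such that every point of the sphere is at distance less than $\theta$ from $\mathcal S$. We can take $|\mathcal S|\le C_K\theta^{-K}$. Use one part for each $u\in\mathcal S$, with column $u$, and give zero columns to any other parts.

Let $y_u\in\R^K$ be the rows of a matrix whose columns span $U$. The map
\[
f(z)=\sum_{u\in\mathcal S}(\theta-|z-u|)_+\,(y_u-y_{-u})
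\]
is continuous and odd on the sphere. By the Borsuk--Ulam theorem it vanishes at some $z$. By Carath\'eodory's theorem there are at most $K+1$ points $u_i\in\mathcal S$ within $\theta$ of $z$, and convex weights $\alpha_i$, with $\sum_i\alpha_i(y_{u_i}-y_{-u_i})=0$.

Let $A$ consist of the parts $\pm u_i$, and put $v=\sum_i\alpha_i(e_{u_i}-e_{-u_i})\in H_A$. Then $v\perp U$, $|v|^2\le2$ and $|Xv|\ge2(1-\theta)\ge1$. Hence $\ell(P_AU,\Omega_A)\ge1/2$. All the columns in $A$ are within $\theta$ of the line through $z$, so $\ell_1(\Omega_A)\le2(K+1)\theta^2$. Take $\theta=(C_K/D)^{1/K}$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aitchison, J., 1983. Principal component analysis of compositional data. Biometrika 70, 57--65.

Aitchison, J., 1986. The Statistical Analysis of Compositional Data. Chapman \& Hall, London.

Aitchison, J., Kay, J.W., 2003. Possible solutions of some essential zero problems in compositional data analysis. Proceedings of CoDaWork'03, Girona.

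Allard, D., Marchant, T., 2018. Means and covariance functions for geostatistical compositional data: an axiomatic approach. Mathematical Geosciences 50, 299--315.

Alzeley, O., Tsagris, M., 2026. Modelling compositional data with structural zero values. arXiv:2608.29954.

Arrow, K.J., 1950. A difficulty in the concept of social welfare. Journal of Political Economy 58, 328--346.

Bear, J., Billheimer, D., 2016. A logistic normal mixture model for compositional data allowing essential zeros. Austrian Journal of Statistics 45(4), 3--23.

Bishop, W.E., Yu, B.M., 2014. Deterministic symmetric positive semidefinite matrix completion. Advances in Neural Information Processing Systems 27.

Fagin, R., 1983. Degrees of acyclicity for hypergraphs and relational database schemes. Journal of the ACM 30, 514--550.

Firth, D., Sammut, F., 2023. Analysis of composition on the original scale of measurement. arXiv:2312.10548.

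Ghashami, M., Liberty, E., Phillips, J.M., Woodruff, D.P., 2016. Frequent Directions: simple and deterministic matrix sketching. SIAM Journal on Computing 45, 1762--1792.

Gibbard, A., 1977. Manipulation of schemes that mix voting with chance. Econometrica 45, 665--681.

Greenacre, M., 2011. Measuring subcompositional incoherence. Mathematical Geosciences 43, 681--693.

Guruswami, V., Sinop, A.K., 2012. Optimal column-based low-rank matrix reconstruction. Proceedings of SODA, 1207--1214.

Halko, N., Martinsson, P.G., Tropp, J.A., 2011. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. SIAM Review 53, 217--288.

Iwen, M.A., Ong, B.W., 2016. A distributed and incremental SVD algorithm for agglomerative data analysis on large networks. SIAM Journal on Matrix Analysis and Applications 37, 1699--1718.

Liberty, E., 2013. Simple and deterministic matrix sketching. Proceedings of KDD, 581--588.

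Porro, F., Rapallo, F., Sommariva, S., 2025. Testing for a common subspace in compositional datasets with structural zeros. arXiv:2510.22853.

Scealy, J.L., Welsh, A.H., 2014. Colours and cocktails: compositional data analysis. Australian \& New Zealand Journal of Statistics 56, 145--169.

Schott, J.R., 1988. Common principal component subspaces in two groups. Biometrika 75, 229--236.

Sleator, D.D., Tarjan, R.E., 1985. Amortized efficiency of list update and paging rules. Communications of the ACM 28, 202--208.

Vorob'ev, N.N., 1962. Consistent families of measures and their extensions. Theory of Probability and Its Applications 7, 147--163.

Zheng, R., De, D., Kunisky, D., 2026. Global synchronization for multi-source data integration under blockwise missing patterns. arXiv:2609.38141.

\endgroup
\end{document}
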